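# Attribute-Distributed Learning With Irrelevant Agents: Implicit Selection, a Sharp Threshold, and Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines when redistributing the training residual in proportion to the fusion weights removes irrelevant agents. We study the parallel algorithm of Zheng, Kulkarni and Poor with linear least-squares agents, a fixed step, a polynomially large ridge parameter, and an occasional refitting sweep that is unnecessary when each agent fits one coefficient. Let $s$ agents be relevant, and let $\delta_K$ be the restricted isometry constant of groups of $K$ agents. If $\delta_K<\sqrt{1-s/K}$, then fewer than $K-s$ irrelevant agents enter the ensemble before its error reaches the noise level. For $K/s\ge4/3$ and large $s$ this threshold is sharp, and no odd nondecreasing reweighting of the individual weights improves it. With Gaussian noise of known variance, a fixed margin below the threshold and $K=O(s)$, a data-driven stopping rule attains the minimax rate for group-sparse regression. The analysis also gives a forward selection algorithm that reaches the same threshold with at most $K$ least-squares fits.**

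***Index Terms*—Distributed learning, implicit regularization, restricted isometry, sparse additive models.**

## I. Introduction

In attribute-distributed learning, each of $D$ agents sees some of the attributes of a common sample, and a fusion center combines their predictions. In a large system most agents may be unrelated to the outcome. Each of them can still fit part of the noise, so an ensemble that uses them all overtrains.

Zheng, Kulkarni and Poor [25] proposed a *parallel algorithm* for this setting. The fusion center regresses the outcome on the current predictions, with an optional ridge term. It then returns the residual to each agent in proportion to that agent's weight. In their simulations the algorithm resisted overtraining, and raising the weights to a power suppressed irrelevant agents further. They proved no guarantee for this behavior and left the choice of the reweighting function open.

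This leads to three questions:

1. By what mechanism does residual redistribution select agents?
2. How much dependence among agents can it tolerate, and can another reweighting function tolerate more?
3. Is the resulting estimator statistically optimal?

We answer them for linear least-squares agents, a fixed step and a large ridge parameter. When agents fit more than one coefficient, we add an occasional refitting sweep.

The mechanism is that the logarithm of the norm of an agent's estimator acts as a clock. It advances by the squared norm of that agent's fit to the residual. An agent enters the ensemble when its clock is nearly full, and no clock runs much further. Comparing the clocks of relevant and irrelevant agents gives the condition $\delta_K<\sqrt{1-s/K}$. For $K/s\ge 4/3$ this is also the sharp threshold for $\ell_1$ minimization [5], although the algorithm has no sparsity penalty and no thresholding step.

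Section II reviews related work. Section III gives the model, the mechanism and the threshold. Section IV derives a stopping rule, guarantees that need no threshold condition, and a forward selection algorithm. Section V discusses communication and the assumptions, and Section VI concludes. Proofs are in the appendixes.

## II. Review of Existing Methods

### A. Explicit Selection

Penalized estimators and minimax rates are known for group-sparse regression [16] and for sparse additive models [20]. Cai and Zhang [5] proved that $\ell_1$ minimization recovers $s$-sparse vectors when $\delta_{\tau s}<\sqrt{1-1/\tau}$, and that this is sharp for $\tau\ge4/3$. The obstruction at $\tau=2$ is due to Davies and Gribonval [7], and a block version appears in [14].

The standard guarantees for greedy and thresholding methods are more restrictive. Orthogonal matching pursuit succeeds in $s$ steps if $\delta_{s+1}<1/\sqrt{s+1}$ [17], and in $30s$ steps if $\delta_{31s}<1/3$ [23]. Hard thresholding pursuit succeeds if $\delta_{3s}<1/\sqrt3$ [9], and pursuit with replacement if $\delta_{2s}<0.499$ [11]. The methods of [1] and [15] match the best fit on $s$ variables using $O(\kappa s)$ variables, where $\kappa$ is a restricted condition number.

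### B. Implicit Selection

Early-stopped gradient descent on a product parametrization can attain optimal sparse rates. The results of [21] and [24] require a restricted isometry constant of order at most $s^{-1/2}$. The result for groups in [13] requires a coherence between groups of order $1/s$. To our knowledge, no such statistical guarantee was known up to the threshold of [5].

For scalar coefficients, the corresponding gradient flow approaches the minimum $\ell_1$ interpolant as the initialization vanishes [22]. Its path accumulates *signed* correlations and may delete variables [18], as does the inverse scale space method [4]. The clocks studied here accumulate *squared* correlations and never run backward.

Eliminating the fusion weights by least squares is variable projection [10], which has also been used to solve penalized group-sparse problems [2], [19]. Multiplicative updates of least-squares weights are used for flow problems and $\ell_1$ regression in [6] and [8]. The dynamics of the norms below are of that type.

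## III. Limits of Residual Redistribution

### A. Model and Problem Definition

We identify a function with its values on the $N$ instances and use the inner product $\langle a,b\rangle=N^{-1}\sum_k a_kb_k$. Agent $j$ fits by least squares in a nonzero subspace $\mathcal H_j\subset\mathbb R^N$, with orthogonal projection $P_j$. The outcome $y$ is scaled so that $\|y\|\le1$.

For a set $T$ of agents, let $P_T$ project onto $V_T=\sum_{j\in T}\mathcal H_j$, and write

$$R(T)=\|y-P_Ty\|^2,\qquad |x|_T^2=\sum_{j\in T}\|P_jx\|^2 .$$

Given $K\le D$, let $\rho_-\le1\le\rho_+$ be the best constants such that

$$\rho_-\sum_{j\in T}\|a_j\|^2\le\Big\|\sum_{j\in T}a_j\Big\|^2\le\rho_+\sum_{j\in T}\|a_j\|^2\qquad(|T|\le K,\ a_j\in\mathcal H_j). \tag{1}$$

Define

$$\kappa=\frac{\rho_+}{\rho_-},\qquad \delta_K=\frac{\rho_+-\rho_-}{\rho_++\rho_-}.$$

This scale-free constant is at most the usual restricted isometry constant $\max\{\rho_+-1,1-\rho_-\}$. The adjoint of $(a_j)\mapsto\sum a_j$ is $x\mapsto(P_jx)$, so (1) implies

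$$\rho_-\|P_Tx\|^2\le|x|_T^2\le\rho_+\|P_Tx\|^2\qquad(|T|\le K). \tag{2}$$

### B. The Parallel Algorithm and Its Clocks

Given individual estimators $f_j\in\mathcal H_j$, to *fuse* is to compute

$$\beta=\arg\min_{\beta'}\Big\|y-\sum_j\beta'_jf_j\Big\|^2+\lambda\sum_j\beta_j'^2,\qquad g_j=\beta_jf_j,\qquad r=y-\sum_jg_j . \tag{3}$$

**Algorithm 1: Parallel Algorithm With Refitting Sweeps**

Choose a ridge parameter $\lambda$, a step $\eta>0$ and a period $M\ge1$. Start from any $f_j\in\mathcal H_j$ with $b\le\|f_j\|\le1$, where $b>0$. In round $i=0,\dots,n-1$:

1. Fuse.
2. If $M$ divides $i$, do the following for $j=1,\dots,D$ in turn. Compute $u=P_j(r+g_j)$. If $u\ne0$, set $f_j\leftarrow\|f_j\|u/\|u\|$. Fuse.
3. Record $g_{j,i}=g_j$, $F_i=\sum_jg_j$ and $r_i=r$.
4. For all $j$ in parallel, set $f_j\leftarrow P_j(f_j+\eta\lambda\beta_jr)$.

Lines 1 and 4 are the parallel algorithm of [25], with its ridge option and a fixed step in place of back-search. Line 2 is one pass of ordinary residual refitting, rescaled to preserve norms. If every $\mathcal H_j$ is one-dimensional, Line 2 changes only signs and can be omitted.

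Let $w_{j,i}$ be the value of $\|f_j\|^2/\lambda$ after $i$ rounds. Fix a tolerance $\zeta\in(0,1]$ and define the set of *admitted* agents

$$A_i=\{j:w_{j,i}\ge\zeta/D\}.$$

Give each round the duration $h_i=h=2\eta/\log\lambda$, and let $t=\sum_{i<n}h_i$ be the elapsed time. For an accuracy $\varepsilon\in(0,1]$, we require

$$\eta\le\frac\varepsilon2,\qquad \log\lambda\ge\frac4\varepsilon\left(\log\frac{D(1+3\eta n)}{b^2\zeta}+\Gamma\right). \tag{4}$$

Here $\Gamma=2\eta M(D+M)$, and we may take $\Gamma=0$ if all agents are one-dimensional. When $\Gamma\le1$, the second condition holds for

$$\lambda\ge\left(\frac{33D(1+t)}{\varepsilon b^2\zeta}\right)^{8/\varepsilon}.$$

Thus, for fixed $\varepsilon$ and $M$, both $\lambda$ and the number of rounds can be polynomial in $D,t,1/b$ and $1/\zeta$. Any period $M$ is allowed if the step is small enough.

*Theorem 1:* Assume (4). Then $\emptyset=A_0\subset A_1\subset\cdots\subset A_n$. For every $i<n$ we have $\|r_i\|\le1$ and

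$$\sum_{j\notin A_i}\|g_{j,i}\|\le\zeta. \tag{5}$$

Moreover,

$$\sum_{i<n}h_i\|P_jr_i\|^2\le1+\varepsilon\qquad\text{for every }j, \tag{6}$$

$$\sum_{i<n:\ j\notin A_i}h_i\|P_jr_i\|^2\ge1-\varepsilon\qquad\text{for every }j\in A_n, \tag{7}$$

$$\sum_{i<n:\ j\in A_i}h_i\|P_jr_i\|^2\le\varepsilon\qquad\text{for every }j. \tag{8}$$

We call the sum in (6) the *clock* of agent $j$. The theorem makes no assumption on the dependence among agents. Its proof is in Appendix A.

### C. A Sharp Threshold

Let $1\le s<K\le D$, and define the margin

$$\mu=\sqrt{1-s/K}-\delta_K. \tag{9}$$

Let $S$ be a set of $s$ agents. Let $\phi=\sum_j\phi_j$, where $\phi_j\in\mathcal H_j$ and $\phi_j=0$ for $j\notin S$. The part of the noise that $K$ agents can fit is

$$\Xi=\max_{|T|\le K}\|P_T(y-\phi)\|.$$

*Theorem 2:* Suppose that $\mu>0$, that (4) holds with $\varepsilon\le\mu/4$, and that

$$t\le t_*:=\frac{\mu^2K}{16\rho_+(\Xi+\zeta)^2}. \tag{10}$$

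(a) Fewer than $K-s$ agents outside $S$ are admitted, that is, $|A_n\setminus S|<K-s$.

(b) If round $i<n$ has the smallest training error, then

$$\|F_i-\phi\|\le E:=\Xi+\sqrt{\frac{2K}{\rho_-t}+5\zeta},\qquad \sum_{j=1}^D\|g_{j,i}-\phi_j\|^2\le\frac{(E+2\zeta)^2}{\rho_-}.$$

For $t\in[t_*/2,t_*]$, the error $E$ is at most $\Xi+8\sqrt\kappa(\Xi+\zeta)/\mu+\sqrt{5\zeta}$. Without noise, the individual components are recovered to any accuracy by taking $t$ large and $\zeta$ small.

Three cases illustrate the condition $\mu>0$.

- For $K=s+1$ it reads $\delta_{s+1}<1/\sqrt{s+1}$, and no irrelevant agent is admitted.
- For $K=2s$ it reads $\delta_{2s}<1/\sqrt2$.
- In general it is equivalent to $K>s(\kappa+1)^2/(4\kappa)$. Any condition number is therefore allowed, provided that it holds for groups of about $\kappa s/4$ agents.

Now replace Line 4 by $f_j\leftarrow P_j(f_j+\mathcal W_i(\beta_j)r)$, where each $\mathcal W_i$ is odd and nondecreasing and may be chosen from the data. This includes the power functions of [25] with any positive step lengths.

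*Theorem 3:* Let $\tau\ge4/3$ and $\delta>\sqrt{1-1/\tau}$. For all large $s$, with $K=\lceil\tau s\rceil$, there are one-dimensional agents with $\delta_K<\delta$ and a noiseless outcome $y=\sum_{j\in S}\phi_j\neq0$, $|S|=s$, with the following property. Take any $\lambda>0$ and any such functions $\mathcal W_i$, and start either from equal norms or from $f_j=P_jy$. Then in every round

$$g_{j,i}=a_i\phi_j\quad(j\in S),\qquad 0\le a_i\le\tfrac12 .$$

In this example the relevant agents never recover more than half of their components. For $K/s\ge4/3$, proportional redistribution therefore has the best worst-case threshold in this family. Theorems 2 and 3 are proved in Appendixes B and C.

## IV. Methods and Algorithms

### A. Choosing the Stopping Round

The time $t_*$ is unknown, but the fusion center can choose a round from the data. Let $y=\phi^0+\xi$, where $\phi^0\in\mathbb R^N$ is arbitrary and $\xi$ has independent $N(0,\sigma^2)$ entries. Assume that $N\ge2$ and that the $\mathcal H_j$ are fixed, with dimension at most $m$. Put $\pi(0)=0$ and

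$$\pi(k)=\frac{9\sigma^2k}{N}\Big(m+\log\frac{eD}{k}\Big).$$

Run Algorithm 1 on $y/\|y\|$ with $\zeta=N^{-2}$, $t\ge N^3$ and parameters satisfying (4). Multiply the ensembles by $\|y\|$. Let $\hat F$ be the ensemble that minimizes

$$\|y-F_i\|^2+8\pi(|A_i|),\qquad i<n.$$

This is a model selection penalty of the kind studied in [3].

*Theorem 4:* With probability at least $1-e^{-m}/D$, the following holds simultaneously for all $s<K$ with $\mu\ge4\varepsilon$, all sets $S$ of size $s$, and all $\phi\in V_S$:

$$\|\hat F-\phi^0\|^2\le C_\varepsilon\left(\|\phi-\phi^0\|^2+\pi(K)+\frac{\|y\|^2}{N^2}\right).$$

The constant $C_\varepsilon$ depends only on $\varepsilon$.

The rule uses none of $s$, $K$ and $\rho_\pm$. If $\phi^0\in V_S$ and $K=O(s)$, the main term has order $\sigma^2s(m+\log(eD/s))/N$, the minimax order for group sparsity [16].

For an additive model with $\alpha$-smooth components, suppose that the margin condition holds with $K=O(s)$ and that the squared approximation error is $O(sm^{-2\alpha})$. Taking $m\asymp N^{1/(2\alpha+1)}$ gives

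$$sN^{-2\alpha/(2\alpha+1)}+\frac{s\log(eD/s)}N,$$

which is the minimax order in [20]. Theorem 4 is proved in Appendix D.

### B. Beyond the Threshold

The clocks also give guarantees when the outcome is not sparse or the margin is negative.

*Theorem 5:* Assume (4), and let $y$ be arbitrary with $\|y\|\le1$.

(a) For every set $S$ and every $K\ge|S\cup A_n|$ with $\rho_->0$,

$$R(A_n)+\left(\frac{1-\varepsilon}{\rho_+}-\frac{\varepsilon}{\rho_-}\right)\frac{|A_n|}{t}\ \le\ R(S)+\frac{1+\varepsilon}{\rho_-}\,\frac{|S|}{t}+4\zeta .$$

(b) Let the dependence among agents be arbitrary. Let $\phi=\sum_{j=1}^D\phi_j$ with $\phi_j\in\mathcal H_j$, and put $\nu=\max_j\|P_j(y-\phi)\|$. If $3\eta n\nu^2\le1$, then

$$\Big\|\frac1n\sum_{i<n}F_i-\phi\Big\|^2\le\Big(\nu+\sqrt{2/t}\Big)\sum_j\|\phi_j\|+\frac{\nu^2}2 .$$

For small $\varepsilon$ and $\zeta$, part (a) says that the admitted set solves best-subset selection with a price of order $1/t$ per agent, up to a factor $\kappa$ in that price.

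In part (b), taking $\eta n\asymp\nu^{-2}$ gives a bound of order $\nu\sqrt{\log\lambda}\sum_j\|\phi_j\|+\nu^2$. Its main term is the usual assumption-free bound for the group lasso, multiplied by $\sqrt{\log\lambda}$. The proof is in Appendix E.

### C. Running the Clocks Directly

The fusion center can also keep the clocks itself and jump from one admission to the next.

**Algorithm 2: Clock Selection**

Start with $A=\emptyset$, $r=y$ and $C_j=0$ for all $j$. While $|A|<K$ and some $P_jr\ne0$:

1. Among agents with $P_jr\ne0$, find $j^*$ minimizing $(1-C_j)/\|P_jr\|^2$. Let $h$ be the minimum.
2. Set $C_j\leftarrow C_j+h\|P_jr\|^2$ for all $j$.
3. Set $A\leftarrow A\cup\{j^*\}$ and $r\leftarrow y-P_Ay$.

Return $F=P_Ay$.

Resetting the clocks to zero after each admission would give block orthogonal matching pursuit. Keeping them gives the threshold of Theorem 2.

*Theorem 6:* If $\mu>0$, $|S|=s$ and $\phi\in V_S$, then Algorithm 2 satisfies

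$$\|F-\phi\|\le\Big(2+\frac{4\sqrt\kappa}{\mu}\Big)\max_{|T|\le K+s}\|P_T(y-\phi)\|.$$

If $y=\phi$, it stops after fewer than $K$ admissions and recovers every $\phi_j$ exactly.

For example, either $\delta_{2s}<1/\sqrt2$ or $\delta_{3s}<\sqrt{2/3}$ suffices. The corresponding constants in [11] and [9] are $0.499$ and $1/\sqrt3$. The proof is in Appendix F. It applies unchanged to a matrix with unnormalized blocks $X_j$, if $\|X_j^Tr\|$ replaces $\|P_jr\|$ and (1) is written for the coefficients.

## V. Discussion

### A. Communication

Outside the sweeps, a round of Algorithm 1 exchanges the same vectors as a round of the parallel algorithm in [25]. Algorithm 2 broadcasts a residual to the whole system at most $K$ times, and an agent that has not been admitted answers each broadcast with one number. The least-squares fits involve only the admitted agents.

### B. The Role of the Assumptions

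In [25] the ridge term is offered as a remedy for singular fusion problems. Here it causes the selection, and it cannot be dropped. Suppose that the $\mathcal H_j$ are orthogonal, $\lambda=0$ and $f_j=P_jy$. The first fusion then returns the least-squares fit on all $D$ agents. Every $P_jr$ vanishes, so no reweighting changes the ensemble, although $\delta_K=0$.

Some safeguard such as the sweep is needed for arbitrary starting points. If a single agent has $y\in\mathcal H_1$ and starts from $f_1\perp y$, Line 4 never moves it. We have not proved that a random start makes the sweeps unnecessary.

The analysis does not cover back-search or nonlinear local learners such as adaptive trees. The exponent $8/\varepsilon$ in the sufficient value of $\lambda$ is large, and sharpness is not claimed for $K/s<4/3$.

## VI. Conclusion

For linear agents, with a large ridge parameter and occasional refitting sweeps, proportional residual redistribution admits agents according to their accumulated squared correlation with the residual. It controls the number of irrelevant agents whenever $\delta_K<\sqrt{1-s/K}$. For $K/s\ge4/3$ and large $s$, no odd nondecreasing reweighting improves this threshold. Under the assumptions of Theorem 4 with $K=O(s)$, the algorithm attains the minimax rate. Keeping the clocks explicitly gives a forward selection method with the same threshold.

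## Appendix A: Proof of Theorem 1

*Step 1: Total movement of the residual.* For any estimators and weights, define $g_j$ and $r$ as in (3), let $w_j=\|f_j\|^2/\lambda$, and put

$$Q=\|r\|^2+\lambda\sum_j\beta_j^2=\|r\|^2+\sum_j\|g_j\|^2/w_j .$$

Start from $\beta=0$, so that $Q\le1$. We split the run into three kinds of moves and show inductively that each lowers $Q$ by at least $\|\Delta r\|^2$.

- A fusion minimizes $Q$ over $\beta$. It lowers $Q$ by $\|\Delta r\|^2+\lambda\sum_j(\Delta\beta_j)^2$.
- Line 4, with $\beta$ held fixed, replaces $r$ by $r-Gr$, where $G=\eta\lambda\sum_j\beta_j^2P_j$. Since $Q\le1$ and $\eta\le1$, we have $0\preceq G\preceq I$. The decrease is $2\langle r,Gr\rangle-\|Gr\|^2\ge\|Gr\|^2$.
- When agent $j$ is refitted in Line 2, give it, before the next fusion, the weight for which its contribution is $\tilde g=w_ju/(1+w_j)$. This minimizes $\|r+g_j-g\|^2+\|g\|^2/w_j$ over $g\in\mathcal H_j$. The decrease is $(1+1/w_j)\|\Delta r\|^2$. After this move, $P_jr=u/(1+w_j)$ is a multiple of $f_j$.

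Hence $Q\le1$ throughout, and the sum of $\|\Delta r\|^2$ over all moves is at most $1$. After every fusion,

$$\lambda\beta_j=\langle f_j,r\rangle. \tag{11}$$

It follows that $\|g_{j,i}\|\le w_{j,i}\|r_i\|\le w_{j,i}$, which proves (5).

*Step 2: Alignment.* Fix $j$, and let $d$ be the distance from $v=P_jr$ to the line spanned by $f_j$. It is zero just after agent $j$ is refitted. By (11), Line 4 sends $f_j$ to

$$f_j^+=f_j+\eta\langle f_j,v\rangle v. \tag{12}$$

This stretches the component of $f_j$ along $v$ and fixes the orthogonal component. It therefore does not increase the distance from the old $v$ to the line of $f_j$. Consequently, each move increases $d$ by at most $\|\Delta r\|$.

Between consecutive refits of agent $j$ there are at most $2(D+M)$ moves and $M$ recorded rounds. Let $d_i$ be the value of $d$ when round $i$ is recorded. The Cauchy–Schwarz inequality in each period, followed by Step 1, gives

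$$\eta\sum_{i<n}d_i^2\le2\eta M(D+M). \tag{13}$$

For a one-dimensional agent, $d_i=0$. In either case the left side is at most $\Gamma$.

*Step 3: Growth of the norms.* Put $c=\langle f_j,r\rangle/\|f_j\|$, so that $\|v\|^2=c^2+d^2\le1$. From (12),

$$1+\eta c^2\le\frac{\|f_j^+\|}{\|f_j\|}\le1+\eta\|v\|^2 .$$

Sweeps preserve norms, so the sets $A_i$ increase. Use $x/(1+\eta)\le\log(1+x)\le x$ for $0\le x\le\eta$, together with (13). For $k\le l\le n$ this gives

$$\log_\lambda\frac{w_{j,l}}{w_{j,k}}\ \le\ \sum_{k\le i<l}h\|P_jr_i\|^2\ \le\ (1+\eta)\log_\lambda\frac{w_{j,l}}{w_{j,k}}+\frac{2\Gamma}{\log\lambda}. \tag{14}$$

Equations (11) and (12) also give

$$w_{j,i+1}-w_{j,i}=w_{j,i}\big(2\eta c^2+\eta^2c^2\|v\|^2\big)\le3\eta\lambda\beta_j^2 . \tag{15}$$

Thus $w_{j,n}\le1+3\eta n$, while $b^2/\lambda\le w_{j,0}\le1/\lambda<\zeta/D$. In particular $A_0=\emptyset$.

Let $\Lambda=\log\big(D(1+3\eta n)/(b^2\zeta)\big)$. By (4), $2(\Lambda+\Gamma)/\log\lambda\le\varepsilon/2$. Taking $(k,l)=(0,n)$ in (14) bounds the clock by

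$$1+\eta+\frac{2(\Lambda+\Gamma)}{\log\lambda}\le1+\varepsilon,$$

which is (6).

For $j\in A_n$, let $i_j$ be the first index with $j\in A_{i_j}$. Taking $(k,l)=(0,i_j)$ gives the lower bound $\log_\lambda(\lambda\zeta/D)\ge1-\varepsilon$, which is (7). Taking $(k,l)=(i_j,n)$ gives the upper bound $2(\Lambda+\Gamma)/\log\lambda$, which proves (8). For $j\notin A_n$ the sum in (8) is empty. ∎

## Appendix B: Proof of Theorem 2

The following lemma is a form of the Kantorovich bound on the angle through which a positive operator can turn a vector.

*Lemma:* Let $\rho_->0$, $|T|\le K$, $O\subset T$ and $x\in V_{T\setminus O}$. Then $|x|_O\le\delta_K|x|_T$.

*Proof:* Let $\Phi:\bigoplus_{j\in T}\mathcal H_j\to V_T$ be the summation map. By (1), $G=\Phi^*\Phi$ has spectrum in $[\rho_-,\rho_+]$. Write $x=\Phi a$, where $a$ vanishes on $O$, and put $p=Ga=(P_jx)_{j\in T}$.

For $\theta=2\rho_+\rho_-/(\rho_++\rho_-)$ we have $\|I-\theta G^{-1}\|\le\delta_K$. Since $p$ and $p-\theta a$ agree on $O$,

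$$|x|_O\le\|p-\theta a\|=\|(I-\theta G^{-1})p\|\le\delta_K|x|_T. \qquad∎$$

The rest of the proof uses only the conclusions of Theorem 1. It allows unequal durations $h_i\ge0$, and it allows $\varepsilon=\zeta=0$. Put $z_i=\sum_{j\notin A_i}g_{j,i}$, so that $\|z_i\|\le\zeta$.

*(a)* Suppose that the claim fails. Let $l\le n$ be the first index with $|A_l\setminus S|\ge K-s$. Choose $O$ of size $K-s$ with

$$A_{l-1}\setminus S\subset O\subset A_l\setminus S .$$

Put $T=S\cup O$ and $O_i=O\setminus A_i$. For $i<l$, write $r_i=x_i+e_i$, where

$$x_i=\phi-\sum_{j\in A_i}g_{j,i}\in V_{T\setminus O_i},\qquad e_i=y-\phi-z_i .$$

By (2), $|e_i|_T\le\sqrt{\rho_+}(\Xi+\zeta)$. The lemma and the triangle inequality give

$$|r_i|_{O_i}\le\delta_K|r_i|_T+2\sqrt{\rho_+}(\Xi+\zeta).$$

Take the $\ell_2$ norm over $i<l$ with weights $h_i$. Every agent in $O$ is admitted by index $l$, so (7) bounds the left side from below. Applying (6) and (10) on the right yields

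$$\sqrt{(K-s)(1-\varepsilon)}\le\delta_K\sqrt{K(1+\varepsilon)}+\tfrac12\mu\sqrt K .$$

Divide by $\sqrt K$, and use $\sqrt{1-\varepsilon}\ge1-\varepsilon$ and $\sqrt{1+\varepsilon}\le1+\varepsilon/2$. We obtain $\mu\le3\varepsilon/2+\mu/2\le7\mu/8$, a contradiction.

*(b)* For any $T\supset A_i$, the vectors $(I-P_T)r_i$ and $(I-P_T)y$ have norm at most $1$ and differ by $(I-P_T)z_i$. Hence

$$\big|\,\|r_i\|^2-R(T)-\|P_Tr_i\|^2\,\big|\le2\zeta. \tag{16}$$

Take $T=S\cup A_n$, which has fewer than $K$ elements by (a). By (2) and (6),

$$\frac1t\sum_{i<n}h_i\|P_Tr_i\|^2\le\frac{(1+\varepsilon)K}{\rho_-t}. \tag{17}$$

By (16), the round with the smallest training error has $\|P_Tr_i\|^2\le2K/(\rho_-t)+4\zeta$. Now

$$F_i-\phi=P_T(y-\phi)-P_Tr_i+(I-P_T)z_i .$$

The last two terms are orthogonal, so $\|F_i-\phi\|\le E$.

Finally, $\sum_{j\in T}(g_{j,i}-\phi_j)$ has norm at most $E+\zeta$. By (1) and (5),

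$$\sum_j\|g_{j,i}-\phi_j\|^2\le\frac{(E+\zeta)^2}{\rho_-}+\zeta^2\le\frac{(E+2\zeta)^2}{\rho_-}. \qquad∎$$

## Appendix C: Proof of Theorem 3

We use a design with a one-dimensional null space, as in [5] and [7]. Put $\delta_0=\sqrt{1-1/\tau}$ and $a=1/\delta_0-1$. Since $\tau\ge4/3$, we have $0<a\le1$. Fix $\theta<1$ close to $1$, and let $O$ be a set of $q=\lfloor\theta s/a\rfloor$ irrelevant agents.

In a space with orthonormal basis $(e_j)_{j\in S\cup O}$, let

$$\gamma=\sum_{j\in S}e_j-a\sum_{j\in O}e_j .$$

Let $z_j$ be the projection of $e_j$ onto $\gamma^\perp$, put $x_j=z_j/\|z_j\|$, and let $\mathcal H_j$ be the line spanned by $x_j$. Note that $1-1/s\le\|z_j\|^2\le1$. Up to a common scale factor, take $\phi_j=z_j$ for $j\in S$, so that

$$y=\sum_{j\in S}z_j=a\sum_{j\in O}z_j\ne0. \tag{18}$$

*The constant $\delta_K$.* For a coefficient vector $u$,

$$\Big\|\sum_ju_jz_j\Big\|^2=\|u\|^2-\frac{\langle u,\gamma\rangle^2}{s+qa^2}.$$

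If $u$ has at most $K$ nonzero entries, then $\langle u,\gamma\rangle^2\le(s+(K-s)a^2)\|u\|^2$. Therefore

$$\limsup_{s\to\infty}\kappa\le\frac{1+\theta a}{\theta a-(\tau-1)a^2}.$$

We have $(\tau-1)a=\delta_0/(1+\delta_0)<1/2$. Thus, for $\theta$ near $1$, the denominator is positive and $s+q\ge K$ for large $s$. At $\theta=1$ the right side equals $(1+\delta_0)/(1-\delta_0)$. Hence $\delta_K<\delta$ if $\theta$ is close enough to $1$ and $s$ is large.

*The dynamics.* By symmetry, $\langle x_j,y\rangle$ takes one value $p_S$ on $S$ and one value $p_O$ on $O$. By (18), $\langle z_j,y\rangle$ equals $\|y\|^2/s$ on $S$ and $\|y\|^2/(aq)$ on $O$. Thus $p_O/p_S\to1/\theta$ and $qp_O^2/(sp_S^2)\to1/(a\theta)$. For large $s$,

$$p_O\ge p_S>0,\qquad qp_O^2\ge sp_S^2 . \tag{19}$$

Because $\mathcal W_i$ is odd, the signs of the $f_j$ do not affect the ensemble. We show by induction that $f_j=\ell_Sx_j$ on $S$ and $f_j=\ell_Ox_j$ on $O$, with $\ell_O\ge\ell_S>0$. Both starting points have this form.

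In such a state the ridge solution is unique, hence symmetric. By (18), $r=\chi y$ for a scalar $\chi$. By (11), $\langle y,r\rangle=\|r\|^2+\lambda\sum_j\beta_j^2>0$, so $\chi>0$. In each group the update is

$$\ell\leftarrow\ell+\mathcal W_i(\ell\chi p/\lambda)\,\chi p .$$

It preserves $\ell_O\ge\ell_S>0$, by (19) and monotonicity.

Finally, $g_j=(\ell^2\chi p/\lambda)x_j$. The groups $S$ and $O$ therefore contribute $a_Sy$ and $a_Oy$, where

$$a_S=\frac{\chi s\ell_S^2p_S^2}{\lambda\|y\|^2}\le\frac{\chi q\ell_O^2p_O^2}{\lambda\|y\|^2}=a_O .$$

Since $a_S+a_O=1-\chi\le1$, we have $0\le a_S\le1/2$. By symmetry, $g_j=a_S\phi_j$ on $S$. ∎

## Appendix D: Proof of Theorem 4

A chi-square variable with $d$ degrees of freedom exceeds $2d+3x$ with probability at most $e^{-x}$ [12, Lemma 1]. Apply this to $N\|P_T\xi\|^2/\sigma^2$ with $|T|=k$, $d\le km$ and $x=m+3k\log(eD/k)$. There are at most $(eD/k)^k$ such sets, and $k\log(eD/k)\ge\log(eD)$. Hence, with probability at least $1-e^{-m}/D$,

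$$\|P_T\xi\|^2\le\pi(|T|)\quad\text{for all }T. \tag{20}$$

We work on this event and divide all vectors and $\sigma$ by $\|y\|$. The function $\pi(k)$ increases and $\pi(k)/k$ decreases, so $\pi(|T\cup T'|)\le\pi(|T|)+\pi(|T'|)$.

*A good round exists.* By (20), $\Xi\le\|\phi-\phi^0\|+\sqrt{\pi(K)}$. We apply Theorem 2 with $\phi'=P_Sy$ in place of $\phi$. We have $\|\phi'-\phi\|\le\Xi$, and the noise level $\Xi'$ of $\phi'$ is at most $\min\{1,2\Xi\}$.

Since $\rho_+\le K$, the corresponding time satisfies $t_*\ge\mu^2/64\ge\varepsilon^2/4$. Condition (4) gives $\log\lambda\ge4/\varepsilon$, so $h\le\varepsilon^2/4$. There is therefore an $n'$ with $1\le n'\le n$ and

$$\min\{t,t_*/2\}\le n'h\le t_* .$$

Condition (4) remains true for $n'$. Also $1/\rho_-\le\kappa\le2/\mu$, and $K\le N$ because $\rho_->0$. Theorem 2 now gives a round $i$ with $|A_i|<K$ and

$$\|F_i-\phi^0\|^2\le C'_\varepsilon\big(\|\phi-\phi^0\|^2+\pi(K)+N^{-2}\big). \tag{21}$$

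*The selected round is comparable.* Let $\hat A$ be its admitted set. Put

$$\hat a=\|\hat F-\phi^0\|,\quad a=\|F_i-\phi^0\|,\quad \hat p=\pi(|\hat A|),\quad p=\pi(|A_i|).$$

The selection rule implies

$$\hat a^2\le a^2+2\langle\xi,\hat F-F_i\rangle+8p-8\hat p .$$

By (5), $\hat F-F_i$ is an element of $V_{\hat A\cup A_i}$ plus single-agent terms whose norms sum to at most $2\zeta$. By (20),

$$\begin{aligned}2\langle\xi,\hat F-F_i\rangle&\le2\sqrt{\hat p+p}\,(\hat a+a+2\zeta)+4\zeta\sqrt{\pi(1)}\\&\le8(\hat p+p)+\tfrac38(\hat a^2+a^2+4\zeta^2)+2\zeta^2+2\pi(1).\end{aligned}$$

Thus $\tfrac58\hat a^2\le\tfrac{11}8a^2+18\pi(K)+4\zeta^2$. Combine this with (21) and undo the scaling. ∎

## Appendix E: Proof of Theorem 5

*(a)* Apply (16) and (2), first with $T=A_n$ and then with $T=S\cup A_i$. For every $i<n$,

$$R(A_n)+\frac{|r_i|_{A_n}^2}{\rho_+}-2\zeta\ \le\ \|r_i\|^2\ \le\ R(S)+\frac{|r_i|_S^2+|r_i|_{A_i}^2}{\rho_-}+2\zeta .$$

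Average with weights $h_i/t$. By (7), (6) and (8), respectively,

$$\sum_ih_i|r_i|^2_{A_n}\ge(1-\varepsilon)|A_n|,\qquad\sum_ih_i|r_i|_S^2\le(1+\varepsilon)|S|,\qquad\sum_ih_i|r_i|^2_{A_i}\le\varepsilon|A_n| .$$

Substitution proves the claim.

*(b)* Let $B_i=\lambda\sum_j\beta_j^2$ at Line 3 of round $i$, let $\bar B$ be the average of the $B_i$, and put $W_i=\sum_jw_{j,i}$. By (11), $\langle r_i,F_i\rangle=B_i$. By the Cauchy–Schwarz inequality, $\sum_j\|g_{j,i}\|\le\sqrt{B_iW_i}$. With $e=y-\phi$,

$$\begin{aligned}\|F_i-\phi\|^2+B_i&=\langle r_i-e,\phi\rangle+\langle e,F_i\rangle\\&\le\sum_j\|\phi_j\|\big(\|P_jr_i\|+\nu\big)+\tfrac12B_i+\tfrac12\nu^2W_i .\end{aligned}$$

By (15), $W_i\le D/\lambda+3\eta n\bar B$. Since $\lambda\ge D$, it follows that $\nu^2W_i\le\nu^2+\bar B$. By (6), the average of $\|P_jr_i\|$ is at most $\sqrt{2/t}$.

When we average over $i$, the terms in $\bar B$ cancel. Convexity of the squared norm completes the proof. ∎

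## Appendix F: Proof of Theorem 6

Algorithm 2 is scale-equivariant, so assume $\|y\|\le1$. Let $A_i$, $r_i$ and $h_i$ be its admitted set, residual and duration in stage $i$. No clock exceeds $1$. A clock equals $1$ when its agent is admitted and does not move afterward. Hence the conclusions of Theorem 1 hold with $\varepsilon=\zeta=0$. They still hold if the run is cut during a stage and no agent is admitted at the cut. Appendix B therefore applies.

We claim that

$$\|y-F\|^2\le\|y-\phi\|^2+16\kappa\Xi^2/\mu^2 . \tag{22}$$

If the algorithm stops because every $P_jr$ vanishes, then $F$ is the least-squares fit on all agents, and (22) is immediate.

Otherwise it stops with $|A|=K$. By Theorem 2(a), we then have $\Xi>0$, and the total duration exceeds $t_*$. Cut the run at $t_*$, and let $T$ be the union of $S$ and the agents admitted by then. By (16) and (17), some stage satisfies

$$\|r_i\|^2\le R(T)+\frac{K}{\rho_-t_*}\le\|y-\phi\|^2+\frac{16\kappa\Xi^2}{\mu^2}.$$

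The training error never increases, so (22) follows.

Let $\Xi''=\max_{|T|\le K+s}\|P_T(y-\phi)\|$, so that $\Xi''\ge\Xi$. Since $F-\phi\in V_{A\cup S}$, expanding (22) gives

$$\|F-\phi\|^2\le2\Xi''\|F-\phi\|+16\kappa\Xi^2/\mu^2 .$$

This implies the stated bound.

If $y=\phi$, then $F=\phi$, and Theorem 2(a) gives $|A\cup S|<K$. Since $\rho_->0$, the decomposition of $\phi$ over $A\cup S$ is unique, so every component is recovered. ∎
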